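# Spectrum Balancing in Vectoring xDSL Networks: Counterexamples to a Row-Sum Criterion and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We examine a theorem of Wolkerstorfer and Mecklenbräuker on projected gradient power allocation in Vectoring digital subscriber line (DSL) networks. It asserts convergence to a unique variational inequality solution whenever the normalized interference gains into each carrier sum to less than one. We show that this theorem is false, so that no proof at full strength exists. Under its hypothesis, uniqueness can fail for two users with arbitrarily weak crosstalk, and convergence can fail for four users.**

**We then give short proofs of its entire conclusion under corrected hypotheses. For arbitrary precoding we require an eigenvalue bound that also involves noise and power levels. Without precoding, and with at most $N\ge2$ carriers per user, it suffices that the gain sums stay below $N/(2(N-1))$. This threshold is sharp for every $N$.**

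## I. Introduction

Linear crosstalk cancelation (Vectoring) couples the transmit power constraints of DSL lines. For such networks, Wolkerstorfer and Mecklenbräuker [1] proposed a projected gradient algorithm that needs only noise measurements. Their main result, [1, Thm. 1], claims convergence to a unique allocation under a row-sum condition on the interference gains. Its proof derives strict monotonicity from Gerschgorin's theorem in [1, Prop. 4]. However, that theorem locates the eigenvalues of a nonsymmetric Jacobian, whereas monotonicity depends on the symmetric part. We will see that the statement fails along with this step.

Conditions involving only the gains are well known for iterative waterfilling under uncoupled constraints [2]–[5]. Those in [3], [5] maximize over carriers *before* combining the disturbers, whereas the condition in [1] sums over the disturbers on each carrier separately. A nonconvergent instance of iterative waterfilling appears in [6]. Our argument for uncoupled constraints uses the oscillation seminorm of Hopf and Dobrushin, a standard tool for consensus dynamics [7]. We have not found the resulting sharp threshold in the literature.

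For coupled constraints the closest work is [8], which obtains strong monotonicity from a noise-dependent comparison matrix. An extension of this is mentioned without proof in [1, Rem. 2]. We borrow the idea, but compare only with a solution, which lets us add the equilibrium power to the noise floor. The subsequent Euclidean estimate is the textbook one [9, Sec. 12.1]; see [10] for diminishing step-sizes.

The paper proceeds as follows. Sections II and III fix the model and state the claim of [1]. Section IV proves the corrected theorem from two one-step inequalities, using only Brouwer's theorem and elementary facts about projections and symmetric matrices. Section V disproves the original claim and shows that the constants in the corrected theorem cannot be raised.

## II. System Model

We use the model of [1] with a single index $i=(u,c)$ for carrier $c$ of user $u$, and write $i\in u$. Let $\Gamma^u$ be the SNR gap, $r^u$ the rate factor, $\sigma^u_c$ the normalized noise, and $H^{uj}_{cc'}$ the normalized interference gains. For $i=(u,c)$ and $k=(j,c')$ put

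$$A_{ik}:=\Gamma^uH^{uj}_{cc'}\ge0,\qquad \sigma_i:=\Gamma^u\sigma^u_c>0,\qquad w_i:=r^u/\log 2>0 .$$

Inter-carrier interference and self-interference are included in $A$. The marginal rates at a power allocation $p$ are

$$g_i(p):=\frac{w_i}{n_i(p)},\qquad n(p):=\sigma+p+Ap, \tag{1}$$

so that $g=-F$ in the notation of [1]. The feasible set $\mathcal Q$ consists of all $p\ge0$ that satisfy the mask and sum-power constraints

$$\sum_jB_c^{(u,j)}p_c^j\le\hat p^u_c,\qquad \sum_c\sum_jB_c^{(u,j)}p_c^j\le\hat P^u \tag{2}$$

for all $u$ and $c$. The limits are positive, the precoding gains $B_c^{(u,j)}$ are nonnegative, and every variable has a positive coefficient in some constraint. Hence $\mathcal Q$ is nonempty, compact and convex. We call the network *uncoupled* if $B_c^{(u,j)}$ is $1$ for $j=u$ and $0$ otherwise.

A *solution* is a point $\bar p\in\mathcal Q$ satisfying the variational inequality

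$$g(\bar p)^T(p-\bar p)\le0,\qquad\forall p\in\mathcal Q. \tag{3}$$

Write $A=A'+A''$, where $A''$ contains the entries whose two indices belong to the same user. The *virtual network* of [1] has two copies of each user, with unchanged $\sigma$ and $w$. Its feasible set and gain matrix are

$$\mathcal Q\times\mathcal Q\qquad\text{and}\qquad\begin{pmatrix}A'&A''\\A''&A'\end{pmatrix}. \tag{4}$$

## III. Autonomous Spectrum Balancing Algorithm

Let $\Pi_{\mathcal Q}$ be the Euclidean projection onto $\mathcal Q$, and set $T_\tau(p):=\Pi_{\mathcal Q}(p+\tau g(p))$. Algorithm 1 of [1] starts at any $p_0\in\mathcal Q$ and iterates

$$p_{l+1}=T_{\tau_l}(p_l),\qquad \tau_l>0,\quad\tau_l\to0,\quad\sum_l\tau_l=\infty. \tag{5}$$

For each $\tau>0$, the fixed points of $T_\tau$ are exactly the solutions. The algorithm stops only at a solution, and we then regard the sequence as constant. The conclusion of [1, Thm. 1] is the following property.

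> **(C)** There is an allocation $\bar p$ to which every sequence (5) converges, and $(\bar p,\bar p)$ is the only solution of the virtual network.

The theorem claims that (C) follows from [1, Eq. (18)], which in our notation reads

$$\alpha:=\max_i\sum_kA_{ik}<1. \tag{6}$$

## IV. Convergence Analysis

We fix a solution and show that each small step reduces a suitable distance to it. Convergence and uniqueness then follow together.

*Observation 1:* A solution $\bar p$ exists, by Brouwer's theorem applied to $T_1$. The virtual network is itself an instance of the model, and its marginal rates at $(p,p)$ are $(g(p),g(p))$. Hence $(\bar p,\bar p)$ is one of its solutions.

Throughout this section, $\bar p$ is any fixed solution and

$$\bar n:=n(\bar p),\qquad d:=p-\bar p,\qquad p^+:=T_\tau(p),\qquad d^+:=p^+-\bar p.$$

### A. Arbitrary Precoding

Choose a vector $q$ with $p\le q$ for all $p\in\mathcal Q$, and put $\hat n:=n(q)$. Define

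$$M_{ik}:=A_{ik}\sqrt{\frac{w_i}{w_k}}\;\frac{\hat n_k}{\sigma_i+\bar p_i},\qquad \kappa:=\lambda_{\max}\Big(\frac{M+M^T}{2}\Big). \tag{7}$$

*Proposition 1:* If $\kappa<1$, there is $\mu>0$ such that $\|d^+\|_2^2\le(1-\mu\tau)\|d\|_2^2$ for all sufficiently small $\tau>0$, uniformly in $p\in\mathcal Q$.

*Proof:* Let $\nu_i:=\max\{n_i(p),\sigma_i+\bar p_i\}$ and $D_i:=w_i/(\nu_i\bar n_i)$. Then

$$d_i\big(g_i(\bar p)-g_i(p)\big)=\frac{w_i\,d_i\,(n_i(p)-\bar n_i)}{n_i(p)\,\bar n_i}\ \ge\ D_i\,d_i\,\big(d_i+(Ad)_i\big). \tag{8}$$

Indeed, equality holds if $\nu_i=n_i(p)$. Otherwise $\sigma_i+p_i\le n_i(p)<\sigma_i+\bar p_i\le\bar n_i$. The numerator is then positive, so enlarging the denominator decreases the fraction.

Both $\nu_i$ and $\bar n_i$ lie in $[\sigma_i+\bar p_i,\hat n_i]$, which gives $A_{ik}\sqrt{D_i/D_k}\le M_{ik}$. Summing (8), with $e_i:=\sqrt{D_i}\,|d_i|$, we obtain

$$d^T\big(g(\bar p)-g(p)\big)\ge\|e\|_2^2-e^TMe\ge\mu\|d\|_2^2,\qquad \mu:=(1-\kappa)\min_i\frac{w_i}{\hat n_i^2}.$$

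The smooth map $g$ has a Lipschitz constant $L$ on $\mathcal Q$. Since $\Pi_{\mathcal Q}$ is nonexpansive and $T_\tau(\bar p)=\bar p$,

$$\|d^+\|_2^2\le\|d+\tau(g(p)-g(\bar p))\|_2^2\le(1-2\mu\tau+L^2\tau^2)\|d\|_2^2 .$$

The claim follows for $\tau\le\mu/L^2$. ■

### B. Uncoupled Constraints

Suppose now that the network is uncoupled and that each user has at most $N\ge2$ carriers. We may assume $\hat P^u\le\sum_{i\in u}\hat p_i$, since lowering $\hat P^u$ to this sum does not change $\mathcal Q$. Call a user *saturated* if its powers sum to $\hat P^u$. The optimality conditions of the projection give

$$p_i^+=\big[p_i+\tau g_i(p)-\lambda_u\big]_0^{\hat p_i},\qquad i\in u, \tag{9}$$

where $[\cdot]_a^b$ denotes clipping to $[a,b]$, and $\lambda_u\ge0$ vanishes unless $u$ is saturated in $p^+$.

*Proposition 2:* A saturated user remains saturated after any step. Along (5), every user is saturated after finitely many steps. In particular, all users are saturated in $\bar p$.

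*Proof:* If $u$ is unsaturated in $p^+$, then $p_i^+=\min\{p_i+\tau g_i(p),\hat p_i\}\ge p_i$ for $i\in u$. So $u$ was unsaturated in $p$.

If $u$ were never saturated, this formula would apply at every step. As $g_i$ has a positive minimum on $\mathcal Q$ and $\sum_l\tau_l=\infty$, all powers of $u$ would reach their masks in finitely many steps. This would saturate $u$, a contradiction. The last statement follows by starting at $\bar p$. ■

Let $a_i^j:=\sum_{k\in j}A_{ik}$ be the total gain from user $j$ into $i$, and define

$$\rho:=\max_u\max_{i,k\in u}\sum_j\Big(\min\{a_i^j,a_k^j\}+\big(1-\tfrac1N\big)\,|a_i^j-a_k^j|\Big). \tag{10}$$

We measure distance by the largest oscillation within a user,

$$V(d):=\max_u\max_{i,k\in u}(d_i-d_k).$$

If all users are saturated in $p$, then $d$ sums to zero over each user, so that $\|d\|_\infty\le V(d)$.

*Proposition 3:* If $\rho<1$, there is $\mu>0$ such that $V(d^+)\le(1-\mu\tau)V(d)$ for all sufficiently small $\tau>0$, uniformly over those $p\in\mathcal Q$ in which all users are saturated.

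*Proof:* Write $V:=V(d)$. We first show that

$$(Ad)_k-(Ad)_i\le\rho V\qquad\text{whenever } i,k \text{ belong to the same user.} \tag{11}$$

Let $h\ge0$ and $-b\le0$ be the largest and smallest entries of $d$ on user $j$. Then $h+b\le V$. The zero sum gives $h\le(N-1)b$ and $b\le(N-1)h$, whence $\max\{h,b\}\le(1-\frac1N)V$. The contribution of user $j$ to the left side of (11) is at most

$$a_k^jh+a_i^jb\le\min\{a_i^j,a_k^j\}\,(h+b)+|a_i^j-a_k^j|\max\{h,b\}.$$

Summing over $j$ proves (11).

We may assume $V(d^+)>0$. Choose $i,k$ in one user with $V(d^+)=d_i^+-d_k^+$. By Proposition 2, $d^+$ sums to zero on this user, so $d_i^+>0>d_k^+$. This has two consequences.

First, $p_i^+>0$ and $p_k^+<\hat p_k$. Thus the clipping in (9) cannot raise coordinate $i$ or lower coordinate $k$. Subtracting the two coordinates cancels $\lambda_u$, and since $w_i=w_k$,

$$V(d^+)\le d_i-d_k-\tau\theta\,\big(n_i(p)-n_k(p)\big),\qquad\theta:=\frac{w_i}{n_i(p)\,n_k(p)}. \tag{12}$$

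Second, $\bar p_i<\hat p_i$ and $\bar p_k>0$. Moving a little power from $k$ to $i$ is therefore feasible at $\bar p$, and (3) yields $\bar n_i\ge\bar n_k$. Together with (11), this gives

$$n_i(p)-n_k(p)\ge d_i-d_k-\rho V .$$

Inserting this in (12), we obtain for $\tau\theta\le1$

$$V(d^+)\le(1-\tau\theta)(d_i-d_k)+\tau\theta\rho V\le\big(1-\tau\theta(1-\rho)\big)V .$$

Finally, $\theta$ lies between two positive constants independent of $p\in\mathcal Q$, $i$ and $k$. ■

### C. The Corrected Theorem

*Theorem 1:* Property (C) holds under either of the following conditions:

a) the precoding gains are arbitrary, and $\kappa<1$ for some solution $\bar p$;

b) the network is uncoupled, and $\rho<1$.

*Proof:* Let $W_l$ be $\|p_l-\bar p\|_2^2$ in case a) and $V(p_l-\bar p)$ in case b). Propositions 1–3 give $W_{l+1}\le e^{-\mu\tau_l}W_l$ for all large $l$. Since $\sum_l\tau_l=\infty$, we have $p_l\to\bar p$. A sequence started at any solution is constant, so $\bar p$ is the only solution.

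We apply this uniqueness statement to the virtual network and its solution $(\bar p,\bar p)$. It remains to check that the hypotheses carry over.

In case b), passing to (4) only reassigns the numbers $a_i^u$, $i\in u$, to the other copy of $u$. Hence $\rho$ is unchanged.

In case a), use the upper bound $(q,q)$. The symmetrized matrix in (7) becomes $\left(\begin{smallmatrix}S'&S''\\S''&S'\end{smallmatrix}\right)$, where $S'$ and $S''$ are symmetric, entrywise nonnegative, and sum to $S:=(M+M^T)/2$. Its eigenvalues are those of $S$ and of $S'-S''$. Since $x^T(S'-S'')x\le|x|^TS|x|$ for all $x$, the value of $\kappa$ is unchanged. ■

*Corollary 1:* An uncoupled network with at most $N\ge2$ carriers per user satisfies (C) if

$$\alpha<\frac{N}{2(N-1)}, \tag{13}$$

and in particular if $\alpha\le1/2$. For uncoupled networks, the original condition (6) suffices if $N=2$. It also suffices if each user has a carrier $i$ that maximizes $a_i^j$ over that user's carriers simultaneously for all $j$.

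*Proof:* Each summand in (10) is at most $(1-\frac1N)(a_i^j+a_k^j)$, so $\rho\le2(1-\frac1N)\alpha$. Each is also at most $\max\{a_i^j,a_k^j\}$, so $\rho\le\alpha$ in the last case. ■

*Remark 1:* Replacing $\bar p_i$ by $0$ in (7) can only increase $\kappa$. This gives a sufficient condition that can be checked without knowing a solution.

*Remark 2:* Suppose that all $w_i$ are equal and that $\hat n_k\le R(\sigma_i+\bar p_i)$ whenever $A_{ik}>0$. Let $\alpha'$ be the largest column sum of $A$. Gerschgorin's theorem, applied to the symmetric matrix $S$, gives $\kappa\le R(\alpha+\alpha')/2$. Compared with (6), this criterion also accounts for column sums and for the spread of power levels.

## V. Counterexamples

In all examples $\Gamma^u=1$ and $r^u=\log2$, so that $w_i=1$. Unlisted gains are zero, and there is neither self-interference nor inter-carrier interference. Note that two distinct solutions contradict both parts of (C). They give distinct constant sequences (5) and, by Observation 1, distinct solutions of the virtual network.

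### A. Non-Uniqueness under Arbitrarily Weak Crosstalk

*Proposition 4:* For every $0<\varepsilon<1/2$ there is a two-user, single-carrier network with precoding that has $\alpha=2\varepsilon$ and a continuum of solutions.

*Proof:* Take $A_{12}=2\varepsilon$, $\sigma=(1,2/\varepsilon)$, $B=\left(\begin{smallmatrix}1&\varepsilon\\\varepsilon&1\end{smallmatrix}\right)$, and all power limits equal to $1$. Then

$$\mathcal Q=\{p\ge0:\ p_1+\varepsilon p_2\le1,\ \ \varepsilon p_1+p_2\le1\}.$$

On the edge $p_1+\varepsilon p_2=1$, $0\le p_2\le1/(1+\varepsilon)$, we have

$$n_1=2+\varepsilon p_2=\varepsilon n_2 .$$

Thus $g=(1,\varepsilon)/n_1$ is an outward normal of this edge, and every point of the edge satisfies (3). ■

Consequently, no positive constant in place of $1$ makes (6) sufficient under arbitrary precoding. The example also isolates the faulty step in [1]. The Jacobian $J=\operatorname{diag}(n_i^{-2})(I+A)$ of $-g$ is row diagonally dominant with positive eigenvalues. Yet $v^TJv=0$ on the edge for $v=(-\varepsilon,1)$.

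Moreover, $\bar p=(1,0)$ and $q=(1,1)$ give $M_{12}=2+\varepsilon$ and $\kappa=1+\varepsilon/2$. Hence the constant $1$ in Theorem 1a) cannot be raised.

### B. Non-Convergence

The next example embeds the familiar rotation of gradient play in matching pennies into the model.

*Proposition 5:* There is a four-user, single-carrier network with precoding and $\alpha=19/24$, together with a starting point from which (5) converges for no admissible choice of step-sizes.

*Proof:* Let users $(1,2)$ and $(3,4)$ form two groups, each with $B=\left(\begin{smallmatrix}1&1/4\\0&1\end{smallmatrix}\right)$ and with mask and sum-power limits $(2,8)$. Then $\mathcal Q$ is the product of two triangles, given by $p\ge0$, $4p_1+p_2\le8$ and $4p_3+p_4\le8$. Set

$$A_{12}=A_{34}=\tfrac58,\qquad A_{14}=\tfrac16,\qquad A_{42}=\tfrac23,\qquad\sigma=\big(\tfrac{35}6,\,36,\,\tfrac{13}2,\,\tfrac{100}3\big).$$

Parametrize the two hypotenuses by $p=(1-\frac x4,\,4+x,\,1-\frac y4,\,4+y)$ with $z=(x,y)\in[-4,4]^2$. There,

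$$n=\big(10+\tfrac{3x}8+\tfrac y6,\ \ 40+x,\ \ 10+\tfrac{3y}8,\ \ 40+y+\tfrac{2x}3\big).$$

Since $g>0$, a step from a hypotenuse leads to a nonnegative point outside the triangle, whose projection lies on the hypotenuse again. Projecting along its direction $(-1,4)$ changes $p_2$, before clipping, by $\frac4{17}\tau(4g_2-g_1)$, and likewise for $p_4$. Now $4n_1-n_2=(3x+4y)/6$ and $4n_3-n_4=(3y-4x)/6$. Therefore

$$x^+=\big[x+\tau\theta(3x+4y)\big]_{-4}^{4},\qquad y^+=\big[y+\tau\theta'(3y-4x)\big]_{-4}^{4}, \tag{14}$$

where $\theta=2/(51n_1n_2)$ and $\theta'=2/(51n_3n_4)$.

We have $n_1,n_3\in[7,13]$ and $n_2,n_4\in[33,47]$, so $\theta/\theta'\in[\frac14,4]$. The inner product of $z$ with the unclipped increment is

$$\tau\big(3\theta x^2+4(\theta-\theta')xy+3\theta'y^2\big)\ge0,$$

because $4(\theta-\theta')^2\le9\theta\theta'$ in this range. Hence an unclipped step does not decrease $\|z\|_2$, while a clipped step ends at norm at least $4$. Starting from $z_0\ne0$, we therefore have $\|z_l\|_2\ge\min\{\|z_0\|_2,4\}>0$ for all $l$.

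Suppose that $z_l\to(x,y)$, necessarily nonzero. By (14) and $\sum_l\tau_l=\infty$,

$$3x+4y\ne0\ \Rightarrow\ x=4\operatorname{sgn}(3x+4y),\qquad 3y-4x\ne0\ \Rightarrow\ y=4\operatorname{sgn}(3y-4x).$$

In the interior of the square both linear forms must vanish, which forces $(x,y)=0$. If $x=4$, then $3y-4x<0$, so $y=-4$. But then $3x+4y<0$, so $x=-4$, a contradiction. The two implications are invariant under $(x,y)\mapsto(y,-x)$, which excludes the other three sides. ■

### C. Sharpness without Precoding

*Proposition 6:* For every $N\ge2$ there is an uncoupled network with $2N$ users and $N$ carriers that has $\alpha=N/(2(N-1))$, $\rho=1$, and a continuum of solutions.

*Proof:* Label the users $(c,s)$ with $c\in\{1,\dots,N\}$ and $s=\pm1$. All noise levels are $1$, all masks are $2$, and all sum-power limits are $N$. On carrier $c$, user $(c,s)$ is disturbed by user $(c,-s)$. On each carrier $c'\ne c$, it is disturbed by user $(c',s)$. All these gains equal $\alpha=N/(2(N-1))$. Distinct carriers of a user have distinct disturbers, so $\rho=2(1-\frac1N)\alpha=1$.

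For $|t|\le1$, let user $(c,s)$ put power $1+ts$ on carrier $c$ and $1-ts/(N-1)$ on every other carrier. This allocation is feasible and saturates every user. For user $(c,s)$, the value of $n_i$ is

$$2+\alpha+ts(1-\alpha)\ \text{ on carrier }c,\qquad 2+\alpha+ts\Big(\alpha-\frac1{N-1}\Big)\ \text{ on the others.}$$

These values coincide by the choice of $\alpha$. Thus $g$ is constant and positive on each saturated user, and (3) holds for every such $t$. ■

Neither (13) nor the inequality $\rho<1$ can therefore be relaxed to allow equality. For $N=3$ we obtain six users with $\alpha=3/4$, so the original theorem fails even without precoding.

## VI. Conclusions

The row-sum condition (6) guarantees neither uniqueness nor convergence, and [1, Thm. 1] cannot be proved as stated. Its full conclusion does hold for arbitrary precoding when $\kappa<1$, and for uncoupled networks when $\rho<1$. In each case the proof rests on a single one-step inequality. For uncoupled networks with at most $N\ge2$ carriers per user, the exact row-sum threshold is $N/(2(N-1))$, which agrees with the claimed value $1$ only for $N=2$. These findings concern the guarantee in [1] and do not contradict the simulations reported there.
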